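\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{Nearly $\sqrt d$ Query Bounds for Diffusion Models\\ via Multilevel Coupling and Quantum Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model whose score is learned to $L^2$ error $\varepsilon$ can sample a distribution on $\R^d$, smoothed at noise level $\delta$, with KL error $O(\varepsilon^2)$. Benton et al.\ proved this using $\tilde O(d\log^2(1/\delta)/\varepsilon^2)$ evaluations of the score network. The dependence on $\varepsilon$ has since been made polylogarithmic, but the factor $d$ is unavoidable for classical samplers: those that use fewer evaluations must amplify the score error. We show that $\tilde O(\sqrt d\log(1/\delta))$ evaluations give the same guarantee if the same network is evaluated in quantum superposition, and that $\Omega(\sqrt d)$ such evaluations are necessary. We assume no smoothness, and only a finite moment of some positive order. The proof rewrites the sampler as a sequence of tests, few of which change the path, and finds those few by Grover search.
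\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process with the help of a learned score function \citep{ho,song}. Evaluating the score network dominates the cost of a sample, so a basic theoretical question is how many evaluations a given accuracy requires.

\citet{benton} gave an answer that needs only finite second moments and an $L^2$ score error of order $\varepsilon$. They reach KL error $O(\varepsilon^2)$ with $\tilde O(d\log^2(1/\delta)/\varepsilon^2)$ evaluations, where $\delta$ is the early stopping time. Later work has completed the classical picture. The count can be lowered to $\tilde O(d)$ \citep{fors}. It can be lowered further to $\tilde O(\eta d)$ for any $\eta\in[d^{-1/2},1]$, but the squared score error is then multiplied by $1/\eta$, and this loss is necessary \citep{settling,wang}. Thus the guarantee of Benton et al., in which the output error has the order of the score error, costs $\tilde\Theta(d)$ classical evaluations.

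We show that it costs $\tilde\Theta(\sqrt d)$ quantum evaluations. Our sampler combines the query count of the fastest known samplers with the error bound of the most robust ones, which no classical algorithm can do. Nothing further has to be learned: the network and the form of the accuracy assumption are unchanged.

The main construction is classical. We draw a whole tentative path in advance and revise its drift on dyadic intervals, using couplings that usually leave the path alone. In an $N$-step run the revisions fall into logarithmically many classes $g$, where class $g$ has about $N/g$ members and about $g$ of them alter the path. Finding these by quantum search costs about $\sqrt{(N/g)\cdot g}=\sqrt N$ queries in every class, and $N=\tilde O(d)$ steps suffice.

\subsection{Diffusion Models and Stochastic Localization}

Let $X_0\sim\pd$, let $\pi_d=\N(0,I_d)$, and let $q_t$ be the law of $e^{-t}X_0+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z\sim\pi_d$ is independent of $X_0$. Given an approximation $s_\theta(x,t)$ of $\nabla\log q_t(x)$, we wish to sample from $q_\delta$.

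We work with the equivalent localization process $U(s)=sX_0+W(s)$, where $W$ is a Brownian motion \citep{montanari}. If $s=1/(e^{2t}-1)$, then $U(s)/\sqrt{s(1+s)}\sim q_t$. By Tweedie's formula,
\[
a(s,u):=\E[X_0\mid U(s)=u]=e^t\big(x+\sigma_t^2\nabla\log q_t(x)\big),\qquad x=u/\sqrt{s(1+s)} .
\]
Define $\hat a(s,u)$ by the same formula with $s_\theta$ in place of the score. Then
\begin{equation}\label{eq:convert}
s\,|\hat a(s,u)-a(s,u)|^2=\sigma_t^2\,|s_\theta(x,t)-\nabla\log q_t(x)|^2 .
\end{equation}
The posterior mean exists for every $\pd$, because the likelihood is Gaussian. Write $a(s)=a(s,U(s))$. From any time $s_0>0$ onwards, $a(s)-a(s_0)$ is a martingale and $\rmd U=a(s)\,\rmd s+\rmd W'$ for a Brownian motion $W'$.

We need the following higher-moment form of the estimate behind the bound of Benton et al. Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\lesssim$ hides universal constants. The proof is in Appendix~\ref{app:omitted}.

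\begin{lemma}\label{lem:variation}
Let $p\ge1$ be an integer. For all $s>0$, both $s|a(s)-U(s)/s|^2$ and $s|a(s)-X_0|^2$ have $L^p$ norm $\lesssim d+p$. If $0<\tau_0\le\dots\le\tau_n$ are deterministic and $\tau_{i+1}\le e\tau_i$, then
\[
\Big\|\sum_{i<n}\tau_i\,|a(\tau_{i+1})-a(\tau_i)|^2\Big\|_p\lesssim p^2(d+p)\big(1+\log(\tau_n/\tau_0)\big).
\]
\end{lemma}

\subsection{Quantum Queries}

A \emph{classical query} returns $\hat a(s,u)$ at one point. A \emph{quantum query} applies the unitary
\[
|s,u,y\rangle\mapsto|s,u,y+\hat a(s,u)\rangle
\]
or its inverse. Any circuit for the network yields such an operation with a constant-factor overhead in gates \citep{bennett}. As in the classical bounds, real arithmetic is exact and only queries are counted. Distinct register contents are orthogonal basis states, and our sampler forms only finite superpositions. It uses a single quantum subroutine, which is minimum finding followed by standard error reduction.

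\begin{proposition}[\citealp{grover,durr}]\label{prop:search}
Suppose that each of $K$ bits can be computed with $c$ classical queries, and let $\eta\in(0,1/2]$. With at most $O(c\sqrt K\log(1/\eta))$ quantum queries, one can find the first bit equal to one, or report that there is none, with error probability at most $\eta$.
\end{proposition}

\subsection{Related Work}

\paragraph{Convergence of diffusion models}
Nearly linear bounds without smoothness are due to \citet{benton} and \citet{conforti}. The factor $\varepsilon^{-2}$ was reduced to $\varepsilon^{-1}$ by \citet{liyan} in total variation and by \citet{jain} in KL, and then to a polylogarithm by \citet{fors}. \citet{xun} proved that $\tilde\Omega(\sqrt d)$ classical queries are needed even for polynomially accurate scores. The optimal classical trade-off was found by \citet{settling} and \citet{wang}, and these are the closest results to ours; see Table~\ref{tab}.

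We borrow two things from this literature. Our high-accuracy correction combines the Gaussian rotation used by \citet{fors} with a clipped, mean-one series, as in the parametrix correctors of \citet{settling} and \citet{wang}. Our lower bound uses a variant of the hard instance in the last two papers.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Data assumption & Score term in the error & Queries & Result\\
\hline
Second moment & $O(\es^2)$ & $\tilde O(d/\varepsilon^2)$ classical & \citet{benton}\\
Second moment & $O(\es^2)$ & $\tilde O(d)$ classical & \citet{fors}\\
Bounded support & $O(\es^2/\eta)$ & $\tilde O(\eta d)$ classical & \citet{wang}\\
Second moment & $\tilde O(\es^2/\eta)$ & $\tilde O(\eta d)$ classical & \citet{settling}\\
Any positive moment & $O(\es^2)$ & $\tilde O(\sqrt d)$ quantum & Corollary~\ref{cor:main}\\
\hline
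\end{tabular}
\caption{Queries sufficient for squared error $O(\varepsilon^2)$ plus the stated score term, with $\eta\in[d^{-1/2},1]$. Our bound is in KL divergence. That of \citet{settling} is in squared Hellinger distance.}
\label{tab}
\end{table}

\paragraph{Speculative sampling}
Drafting a path with a stale drift and repairing it by a reflection coupling is the method of \citet{debortoli} and \citet{hu}. \citet{anari} verify drafts on a dyadic tree and obtain $\tilde O(\sqrt d)$ parallel rounds by summing total variation distances over the tree. Our construction builds on both ideas. Those works reduce the number of rounds rather than the total number of queries.

\paragraph{Quantum algorithms}
\citet{lin} showed that a computation with $n$ queries, all but $G$ of whose answers are guessed correctly, can be run with $O(\sqrt{nG})$ quantum queries; \citet{beigi} give extensions based on weighted decision trees. Applied directly to our tests, the bound $\sqrt{nG}$ gives $d^{3/4}$. Lemma~\ref{lem:simulate} is a version of this principle for several classes of queries. Quantum multilevel methods have been used to estimate expectations of SDEs \citep{an}, and quantum samplers are known for smooth log-concave densities \citep{childs} and for regular flow models \citep{layden}. We know of no earlier quantum speedup for general data and $L^2$-accurate scores.

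\section{Main Results}

Fix $T\ge2$ and $\delta,\varepsilon\in(0,1/4]$. For a large universal constant $C_0$, put
\[
L=\log\frac{e^{2T}-1}{e^{2\delta}-1}\le 2T+\log\frac1\delta,\qquad \ell=\Big\lceil C_0\log\frac{dL}{\varepsilon}\Big\rceil .
\]
Let $N$ be the least power of four with $N\ge C_0\ell^2(d+\ell)L^2$, and let $\kappa=L/N$. If $C_0$ is large enough, then
\begin{equation}\label{eq:params}
\kappa L\ell^2(d+\ell)\le 1/C_0,\qquad \kappa\sqrt N\le1,\qquad N^4e^{-\ell}\le\varepsilon^4 .
\end{equation}
We use the grid $s_k=e^{k\kappa}/(e^{2T}-1)$ for $0\le k\le N$. It corresponds to forward times $T=t_0>\dots>t_N=\delta$.

\begin{assumption}\label{ass:score}
The score approximation satisfies
\[
\sum_{k=0}^N\kappa\sigma_{t_k}^2\,\E_{q_{t_k}}\big[|s_\theta(X,t_k)-\nabla\log q_{t_k}(X)|^2\big]\le\es^2 .
\]
\end{assumption}

The weight $\kappa\sigma_{t_k}^2$ is within a constant factor of the adjacent step sizes. So this is Assumption~1 of \citet{benton} on our grid, with the last grid point included.

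\begin{assumption}\label{ass:moment}
For some $\alpha\in(0,2]$ and $M\ge1$, we have $\E|X_0|^\alpha\le M$.
\end{assumption}

Benton et al.\ treat $\alpha=2$. We use Assumption~\ref{ass:moment} only to choose the initial law.

\begin{theorem}\label{thm:main}
For any initial law $\nu$, there is a sampler that makes $O(L\sqrt{d+\ell}\;\ell^7)$ quantum queries on every run and has the following property. For every $\pd$ and every $s_\theta$ satisfying Assumption~\ref{ass:score}, its output law $\hat q$ satisfies
\[
\KL{q_\delta}{\hat q}\le\KL{q_T}{\nu}+C(\es^2+\varepsilon^2),
\]
where $C$ is a universal constant.
\end{theorem}

The three terms come from initialization, score approximation and simulation. The coefficient of $\es^2$ contains no power of $d$ and no logarithm, and the sampler does not need to know $\es$. Choosing $\nu$ and $T$ as in Appendix~\ref{app:cor} gives the query complexity.

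\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:moment}, there are $T=O(\alpha^{-1}\log(dM/\alpha\varepsilon))$ and an explicit $\nu$ for which Assumption~\ref{ass:score} implies $\KL{q_\delta}{\hat q}\lesssim\es^2+\varepsilon^2$. For fixed $\alpha$, the sampler makes $\tilde O(\sqrt d\log(1/\delta))$ quantum queries, where $\tilde O$ hides powers of $\log(dM\log(1/\delta)/\varepsilon)$.
\end{corollary}

The dependence on $d$ cannot be improved, apart from logarithms.

\begin{theorem}\label{thm:lower}
Fix $\delta$ and $K\ge1$. There is $c>0$ such that the following holds when $\varepsilon\le c$ and $d\ge c^{-1}\log(1/\varepsilon)$. Suppose that a sampler making at most $n$ quantum queries achieves $\KL{q_\delta}{\hat q}\le K\varepsilon^2$ for every $\pd$ on $\{\pm1\}^d$ and every $s_\theta$ satisfying Assumption~\ref{ass:score} with $\es=\varepsilon$. Then $n\ge c\sqrt d$. If the queries are classical, then $n\ge cd$.
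\end{theorem}

The classical half is due to \citet{wang} and \citet{settling}. We include it so that the quadratic separation is stated in a single model. The proof is in Appendix~\ref{app:lower}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument has three steps, of which the second contains the main new idea.

\textbf{Step 1:} We express a family of discretizations as sequences of tests that occasionally revise a stored path (Lemma~\ref{lem:law}). One member of the family has negligible discretization error (Lemma~\ref{lem:correct}).

\textbf{Step 2:} We sort the tests into classes, count the revisions in each class (Lemma~\ref{lem:budget}), and schedule quantum searches to find them (Lemma~\ref{lem:simulate}).

\textbf{Step 3:} We bound the KL error. Paths with large score error can exhaust the query budget, and we cover them by mixing in the coarser discretizations.

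Throughout, $Q$ is the law of $U$ on $[s_0,s_N]$, and $h_k=s_{k+1}-s_k\le2\kappa s_k$. Along any path we abbreviate
\[
U_k=U(s_k),\qquad a_k=a(s_k,U_k),\qquad \hat a_k=\hat a(s_k,U_k),\qquad e_k=\hat a_k-a_k .
\]
By \eqref{eq:convert}, Assumption~\ref{ass:score} says that $\kappa\sum_ks_k\E_Q|e_k|^2\le\es^2$.

\subsection{Writing the Sampler as a Sequence of Tests}

Let $r\in\{1,2,4,\dots,\sqrt N\}$ and $0\le o<r$. The \emph{nodes} of scheme $(r,o)$ are the indices $0\le k<N$ with $k\equiv o\pmod r$. This scheme is the Euler method that refreshes its drift at the nodes:
\begin{equation}\label{eq:euler}
U_{j+1}-U_j\sim\N(h_jb_j,h_jI_d),
\end{equation}
where $b_j=\hat a_k$ for the last node $k\le j$, and $b_j=U_0/s_0$ if $j<o$.

We implement it as follows. The \emph{span} $m_k$ of a node is the largest power of two, at most $\sqrt N$, that divides $k-o$. Let $I_k=\{j<N:k\le j<k+m_k\}$. We store all $N$ increments $\Delta_j=U_{j+1}-U_j$. Initially they are independent with law $\N(0,h_jI_d)$, shifted by $h_jU_0/s_0$ when $j<o$. We then visit the nodes in increasing order and run a test of span $m_k$ at each. A test computes a number $p\in[0,1]$ and \emph{fires} if $\omega<p$, where $\omega$ is its own uniform variable on $(0,1)$. A test that does not fire changes nothing.

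\paragraph{Root test ($m_k=\sqrt N$).} Here $p=1$. Firing adds $h_j\hat a_k$ to $\Delta_j$ for each $j\in I_k$.

\paragraph{Drift test ($m_k<\sqrt N$).} Put $H=\sum_{j\in I_k}h_j$, $b=\hat a_{k-m_k}$, and
\[
z=\frac1{\sqrt H}\sum_{j\in I_k}(\Delta_j-h_jb),\qquad v=\sqrt H(\hat a_k-b),\qquad p=\big(1-e^{\langle z,v\rangle-|v|^2/2}\big)_+ .
\]
Firing replaces $z$ by its mirror image $z'$ in the hyperplane that bisects $0$ and $v$. That is, it adds $h_j(z'-z)/\sqrt H$ to $\Delta_j$ for each $j\in I_k$.

\medskip
There is one more scheme, denoted $\star$. It is scheme $(1,0)$ with a second test at every node, run after the first. For this scheme we set $r=1$ and $o=0$.

\paragraph{Correction test (span $1$).} Write $\Delta_k=h_k\hat a_k+\sqrt{h_k}\,\xi$, and let
\[
\hat\varphi(x)=\sqrt{h_k}\,\big(\hat a(s_{k+1},U_k+h_k\hat a_k+\sqrt{h_k}\,x)-\hat a_k\big).
\]
Take independent $\zeta_i\sim\pi_d$ and uniform $\theta_i\in[0,\pi/2]$ for $1\le i\le\ell$. Starting from $\xi_0=\xi$, set
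\[
\xi_i=\xi_{i-1}\cos\theta_i+\zeta_i\sin\theta_i,\qquad \eta_i=\xi_{i-1}\sin\theta_i-\zeta_i\cos\theta_i .
\]
Let $D_i$ be $\frac\pi2\langle\hat\varphi(\xi_i),\eta_i\rangle$ clipped to $[-1/3,1/3]$, and put
\[
w=1+\sum_{i=1}^\ell D_1\cdots D_i,\qquad p=(1-w)_+ .
\]
Note that $|w-1|\le\frac32|D_1|\le\frac12$. Firing replaces $\xi$ by $\xi-2\eta_1\sin\theta_1$.

\medskip
Every test uses at most $\ell+1$ classical queries. We divide the tests into \emph{layers}: the root tests, the drift tests of each span, and the correction tests. By \eqref{eq:params} there are at most $\ell$ layers.

\begin{lemma}\label{lem:law}
Consider a drift or correction test at node $k$. Conditionally on $U_0,\dots,U_k$ and on the uniform variables and outcomes of the earlier tests in its layer, its input $z$ or $\xi$ has law $\pi_d$. The path produced by scheme $(r,o)$ satisfies \eqref{eq:euler}. Scheme $\star$ produces a Markov chain in which the final value of $\xi$ has density $\hat\rho(\xi)=\E[w\mid\xi,U_k]$ with respect to $\pi_d$.
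\end{lemma}

\begin{proof}
Fix a layer of span $m$. Let $\mathcal H_k$ be generated by $U_0,\dots,U_k$ and by the uniform variables and outcomes of this layer's tests at nodes before $k$. We prove the following by induction over the nodes $k\equiv o\pmod m$. On arrival at $k$, given $\mathcal H_k$, the increments $\Delta_j$ with $j\ge k$ are independent with laws $\N(h_j\hat a_{i(j)},h_jI_d)$. Here $i(j)$ is the last visited node whose interval contains $j$, and the mean is zero if there is none.

This holds at $k=o$. Suppose that it holds at $k$. If $m_k<\sqrt N$, then $i(j)=k-m_k$ for all $j\in I_k$. Hence $z\sim\pi_d$, independently of the residuals $\Delta_j-(h_j/H)\sum_{i\in I_k}\Delta_i$ and of the increments after $I_k$. The test retains the common part of the densities of $\N(0,I_d)$ and $\N(v,I_d)$. The reflection exchanges these densities, so it carries the rest of the first onto the rest of the second. Thus $z$ ends with law $\N(v,I_d)$.

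After the root or drift test at $k$, the claim therefore holds, still given $\mathcal H_k$, with $i(j)=k$ on $I_k$. In particular $\xi\sim\pi_d$. A test of span greater than $m$ at $k$ is not recorded in $\mathcal H_{k+m}$. All other tests at the nodes in $[k,k+m)$ involve only $U_0,\dots,U_k$, fresh randomness, and $\Delta_k,\dots,\Delta_{k+m-1}$. They are thus conditionally independent of the later increments, and the claim holds at $k+m$. Taking $m=r$ gives \eqref{eq:euler}.

In a correction test, $(\xi_1,\eta_1)$ is an orthogonal transform of $(\xi,\zeta_1)$. So $\eta_1\sim\pi_d$ is independent of $(\theta_1,\xi_1,D_2,\dots,D_\ell)$, and $\xi=\xi_1\cos\theta_1+\eta_1\sin\theta_1$. Firing changes the sign of $\eta_1$. This map preserves the joint law and changes the sign of $w-1$. After the test, the joint density relative to that law is $1-(1-w)_++(w-1)_+=w$.
\end{proof}

Define the \emph{size} $\chi$ of a drift or correction test at node $k$ to be the conditional expectation of $p^2$ in the setting of Lemma~\ref{lem:law}. It is a function of $U_0,\dots,U_k$. For a drift test, $p\le\min\{1,|\langle z,v\rangle|+|v|^2/2\}$ and $H\le2m_k\kappa s_k$, so
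\begin{equation}\label{eq:size}
\chi\le3|v|^2\le6m_k\kappa s_k|\hat a_k-\hat a_{k-m_k}|^2 .
\end{equation}

Let $P_{r,o}$ and $P_\star$ be the path laws of the schemes when $U_0$ has its law under $Q$. We fill in the paths between grid points by Brownian bridges, which are also the bridges of $Q$. The next lemma is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:correct}
We have $\KL{Q}{P_\star}\lesssim\es^2+\varepsilon^2$. The correction test at node $k$ has size
\[
\chi\lesssim\kappa s_k\Big(|e_k|^2+\E_Q\big[|a_{k+1}-a_k|^2+|e_{k+1}|^2\,\big|\,U_k\big]\Big).
\]
\end{lemma}

\subsection{Bounding the Number of Queries}

We draw all random variables in advance. The \emph{class} of a test with span $m$ and uniform variable $\omega$ is the largest power of two $g\le\min\{m/\omega,\sqrt N\}$. Classes are known before any query is made. A run is \emph{within budget} $A$ if, for every $g$,
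\begin{equation}\label{eq:budget}
\text{class $g$ contains at most $AN/g$ tests, and at most $Ag$ of them fire.}
\end{equation}
Let $C_1\ge1$ be a universal constant, to be fixed in Section~\ref{sec:complete}. Call a path \emph{tame} for a scheme if, in every layer of span $m<\sqrt N$, the sizes sum to at most $C_1m\ell$.

\begin{lemma}\label{lem:budget}
There is $A=O(\ell^2)$ such that, for every scheme, the probability that the path is tame and the run is over budget is at most $e^{-(C_1r+2)\ell}$. Schemes with $r=\sqrt N$ are always within budget.
\end{lemma}

\begin{proof}
Fix a layer of span $m$ and a class $g$. Only $r\le m\le g\le\sqrt N$ can occur. The layer has at most $2N/m$ tests, and each has class $g$ with probability at most $m/g$. If $g<\sqrt N$, a test of class $g$ has $\omega>m/(2g)$, so it can fire only if $p>m/(2g)$. Since $\omega$ is independent of $p$, the conditional probability that a test has class $g$ and fires is at most
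\[
\frac mg\cdot\frac{4g^2}{m^2}\,\chi=\frac{4g}{m}\,\chi .
\]
On a tame path these probabilities sum to at most $4C_1g\ell$ over the layer.

If adapted indicators $B_i$ have conditional means $\mu_i$, then $\exp(\sum_iB_i-2\sum_i\mu_i)$ is a supermartingale. So $\sum_iB_i\le2\sum_i\mu_i+x$ except with probability $e^{-x}$. Apply this to both counts, for every layer and class, with $x=(C_1r+4)\ell$. There are at most $2\ell^2\le e^{2\ell}$ exceptional events. Outside them, since $r\le g\le N/g$, each layer contributes $O(\ell N/g)$ tests of class $g$ and, on a tame path, $O(\ell g)$ firings. For $g=\sqrt N$ the second bound follows from the first. Summing over layers gives \eqref{eq:budget}. Finally, if $r=\sqrt N$, there are at most $\sqrt N$ tests, all of class $\sqrt N$.
\end{proof}

We cannot simply search each class in turn, because a firing changes the inputs of later tests. Instead we proceed as though no test fires, check the rarely firing classes only occasionally, and go back when a check finds a firing.

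\begin{lemma}\label{lem:simulate}
For every scheme there is an algorithm that always makes $O(\ell^6\sqrt N)$ quantum queries and has the following property. For every value of the random variables for which the run is within budget, it returns the final path of that run with probability at least $1-\varepsilon^2$.
\end{lemma}

\begin{proof}
Number the tests in order of execution. The algorithm keeps a position $x$, initially $0$, and a list of recorded firings together with the stored increments after each. It marks some tests as \emph{pending}. The \emph{tentative input} of a test is the array of increments after the last recorded firing before it, or the initial array if there is none. In round $\tau=1,2,\dots$ the algorithm does the following.
\begin{enumerate}
\item Advance $x$ one test at a time, marking each test reached as pending. Stop at the last test, or as soon as $\sqrt N/g$ tests of some class $g$ have been marked in this round.
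\item For each $g$ such that $\sqrt N/g$ divides $\tau$, use Proposition~\ref{prop:search} to find the first pending test of class $g$ that fires on its tentative input. Clear all marks of class $g$. If a test $i$ was found, delete all records and marks after $i$, execute and record $i$, and set $x=i$.
\end{enumerate}
After $R=\lceil2A\ell\sqrt N\rceil$ rounds it returns the latest array.

\emph{Cost.} Class $g$ is searched once in every $\sqrt N/g$ rounds, and it then has at most $N/g^2$ pending tests. We give each search error probability $\varepsilon^2/(R\ell)=e^{-O(\ell)}$. Since a test uses $O(\ell)$ queries, a search costs $O(\ell^2\sqrt N/g)$. There are at most $\ell$ classes, so the total is $O(R\ell^3)=O(\ell^6\sqrt N)$. With probability at least $1-\varepsilon^2$ no search errs, and we assume this from now on.

\emph{Correctness.} Let $f_1<f_2<\cdots$ be the tests that fire in the true run, and let $f_0=0$. Suppose that after some round $x=f_i$ and exactly $f_1,\dots,f_i$ are recorded. Then all tentative inputs up to test $f_{i+1}$ are correct. In particular, no search returns a test before $f_{i+1}$.

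Call a subsequent round \emph{ordinary} if its advance stops before $f_{i+1}$. Such a round marks $\sqrt N/g$ tests of some class $g$, all strictly between $f_i$ and $f_{i+1}$. No test is marked in two ordinary rounds. By \eqref{eq:budget}, the number of ordinary rounds, summed over $i$, is at most
\[
\sum_g\frac{AN/g}{\sqrt N/g}\le A\ell\sqrt N .
\]
Once $f_{i+1}$ has been marked, it stays pending until its class $g$ is next searched. This takes at most $\sqrt N/g$ rounds, counting the round in which it was marked. That search returns $f_{i+1}$ and erases everything later, so the round ends in the assumed situation with $i+1$ in place of $i$. By \eqref{eq:budget}, these rounds number at most $\sum_gAg\cdot\sqrt N/g\le A\ell\sqrt N$ in all. Hence the last true firing is recorded within $R$ rounds, and the record never changes afterwards.
\end{proof}

\subsection{Completing the Proof}\label{sec:complete}

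The sampler chooses scheme $\star$ with probability $\lambda_\star=1-\varepsilon^2$. Otherwise it chooses uniformly among the $2\sqrt N-1$ schemes $(r,o)$, so each has probability $\lambda_{r,o}\ge e^{-\ell}$. It draws $U_0$ with $U_0/\sqrt{s_0(1+s_0)}\sim\nu$, runs the algorithm of Lemma~\ref{lem:simulate}, and outputs $U_N/\sqrt{s_N(1+s_N)}$. The query bound follows from $\sqrt N\lesssim L\ell\sqrt{d+\ell}$.

For a scheme $i$, let $Z_i=\rmd P_i/\rmd Q$. Let $Z_i^-\le Z_i$ be the density of the part of $P_i$ that comes from runs within budget. Put $\Lambda=-\log\sum_i\lambda_iZ_i^-$. By Lemma~\ref{lem:simulate}, the law of the sampler's path dominates the measure with density $(1-\varepsilon^2)e^{-\Lambda}\,\rmd\nu/\rmd q_T$ with respect to $Q$. Conditioning on the endpoint and using Jensen's inequality gives
\begin{equation}\label{eq:reduce}
\KL{q_\delta}{\hat q}\le\KL{q_T}{\nu}+2\varepsilon^2+\E_Q\Lambda .
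\end{equation}
It remains to show that $\E_Q\Lambda\lesssim\bar\varepsilon^2$, where $\bar\varepsilon^2:=\es^2+\varepsilon^2$. All expectations below are under $Q$.

\paragraph{Pathwise estimates.} The random variables
\[
E=\kappa\sum_{k=0}^Ns_k|e_k|^2,\qquad \bar E=\kappa\sum_{k=1}^{N}s_k\E[|e_k|^2\mid U_{k-1}]
\]
have mean at most $\es^2$. For each pair $(r,o)$, let $b(s)$ be the piecewise constant drift in \eqref{eq:euler}, and let $\bar b(s)$ be the same drift with $a_k$ in place of $\hat a_k$. Define
\begin{gather*}
V_{r,o}=\kappa\sum_{r\le k\le N,\ k\equiv o\ (\mathrm{mod}\ r)}s_k|a_k-a_{k-r}|^2,\qquad
\bar V=\kappa\sum_{k=1}^Ns_k\E[|a_k-a_{k-1}|^2\mid U_{k-1}],\\
\Xi_{r,o}=\int_{s_0}^{s_N}|a(s)-\bar b(s)|^2\,\rmd s .
\end{gather*}
We claim that
\begin{equation}\label{eq:moments}
\|V_{r,o}\|_\ell\lesssim1,\qquad\|\bar V\|_\ell\lesssim\ell,\qquad\|\Xi_{r,o}\|_\ell\lesssim r .
\end{equation}
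The first bound follows from Lemma~\ref{lem:variation} and \eqref{eq:params}. The second follows from the first and the dual form of Doob's inequality, $\|\sum_k\E[Y_k\mid\mathcal F_{k-1}]\|_p\le p\|\sum_kY_k\|_p$ for $Y_k\ge0$. For the third, a step $[\tau,\tau']$ that begins at a node contributes at most
\[
2r\kappa\tau\int_0^1|a(\tau+x(\tau'-\tau))-a(\tau)|^2\,\rmd x .
\]
Apply Lemma~\ref{lem:variation} for each $x$, with these intermediate times inserted, and integrate using Minkowski's inequality. The initial interval $[s_0,s_o]$ is treated in the same way, with an extra term $O(r\kappa s_0|a_0-U_0/s_0|^2)$ that the lemma also controls.

Girsanov's formula gives $-\log Z_{r,o}=\log\mathcal M_{r,o}+\int|a-b|^2\rmd s$, where
\[
\mathcal M_{r,o}=\exp\Big(\int\langle a-b,\rmd W'\rangle-\frac12\int|a-b|^2\rmd s\Big),\qquad\E\mathcal M_{r,o}\le1 .
\]
For each path and each $r$, some offset $o=o(r)$ satisfies $\kappa\sum_{k\equiv o\ (\mathrm{mod}\ r)}s_k|e_k|^2\le E/r$. For this offset,
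\begin{equation}\label{eq:coarse}
-\log Z_{r,o}\le\log\mathcal M_{r,o}+2\Xi_{r,o}+4E .
\end{equation}
Moreover, by \eqref{eq:size} and Lemma~\ref{lem:correct},
\begin{equation}\label{eq:tame}
\sum_{\text{drift tests of span }m}\chi\lesssim m\,(V_{m,o}+E/r),\qquad\sum_{\text{correction tests}}\chi\lesssim\bar V+E+\bar E .
\end{equation}

\paragraph{A good event.} Let $\mathcal G_0$ be the event that every variable in \eqref{eq:moments} is at most $e$ times its $L^\ell$ norm and that every $\mathcal M_{r,o}\le e^\ell$. By \eqref{eq:coarse} and \eqref{eq:tame}, we can fix $C_1$ so that the following hold on $\mathcal G_0$.
\begin{enumerate}
\item[(a)] If $E+\bar E\le\ell$, the path is tame for $\star$.
\item[(b)] If $E\le r\ell$, the path is tame for $(r,o(r))$ and $Z_{r,o(r)}\ge e^{-C_1r\ell}$.
\end{enumerate}
For a scheme $i$, consider the event that the path is tame, $Z_i\ge e^{-C_1r\ell}$ and $Z_i^-<(1-\varepsilon^2)Z_i$. On it we have $Z_i-Z_i^-\ge\varepsilon^2e^{-C_1r\ell}$. By Lemma~\ref{lem:budget}, its probability is therefore at most $e^{-2\ell}/\varepsilon^2\le e^{-\ell}$. Let $\mathcal G$ be $\mathcal G_0$ with all these events removed. Markov's inequality and a union bound give $Q(\mathcal G^c)\lesssim\sqrt Ne^{-\ell}$.

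Let $\mathcal A=\mathcal G\cap\{E+\bar E\le\ell,\ Z_\star\ge e^{-\ell}\}$. The function $f(z)=z-1-\log z$ is nonnegative, and $\E f(Z_\star)=\KL{Q}{P_\star}\lesssim\bar\varepsilon^2$. Since $f(z)\ge\ell-1$ for $z<e^{-\ell}$, Markov's inequality gives $\ell\,Q(\mathcal A^c)\lesssim\bar\varepsilon^2$.

\paragraph{Three cases.} On $\mathcal A$, property (a) gives $\Lambda\le-\log Z_\star+4\varepsilon^2$. Since $\log z\le f(z)+1$,
\[
\E[-\log Z_\star;\mathcal A]=\KL{Q}{P_\star}+\E[\log Z_\star;\mathcal A^c]\le2\,\KL{Q}{P_\star}+Q(\mathcal A^c)\lesssim\bar\varepsilon^2 .
\]

On $\mathcal G\setminus\mathcal A$, let $r$ be the least element of $\{1,2,4,\dots,\sqrt N\}$ with $E\le r\ell$, or $\sqrt N$ if there is none. Then $r\le1+2E/\ell$. By (b), or by the last claim of Lemma~\ref{lem:budget}, we have $Z^-_{r,o(r)}\ge Z_{r,o(r)}/2$. So \eqref{eq:coarse} gives $\Lambda\lesssim\ell+E$, and
\[
\E[\Lambda;\mathcal G\setminus\mathcal A]\lesssim\ell\,Q(\mathcal A^c)+\es^2\lesssim\bar\varepsilon^2 .
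\]

On $\mathcal G^c$ we use $r=\sqrt N$, for which $Z^-_{r,o}=Z_{r,o}$. By \eqref{eq:coarse}, $\Lambda\le4E+Y$, where $Y=\ell+\sum_o(\log_+\mathcal M_{r,o}+2\Xi_{r,o})$. We have $\|Y\|_2\lesssim N$. By Cauchy--Schwarz and \eqref{eq:params},
\[
\E[\Lambda;\mathcal G^c]\lesssim\es^2+N^{5/4}e^{-\ell/2}\lesssim\bar\varepsilon^2 .
\]
Adding the three cases and substituting into \eqref{eq:reduce} proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

Our two theorems identify the source of the factor $d$ in the bound of Benton et al. Only $\tilde O(\sqrt d)$ score evaluations change the sampled path. The others confirm that no change is needed, and this is a search problem. The hard instance shows that the search cannot be skipped, while quantum queries perform it quadratically faster.

The result has several limits. It does not lower the classical query count, which Theorem~\ref{thm:lower} rules out; with classical queries, our construction adds only the weaker moment assumption to what was known. The saving concerns network evaluations. The remaining work, which includes coherent access to the stored path, is polynomial in $d$, $L$ and $\ell$, and we claim no speedup for it. We have not optimized the powers of $\ell$, and we make no claim about present-day hardware.

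Two questions remain. Theorem~\ref{thm:lower} fixes $\delta$, so it does not show that the factor $\log(1/\delta)$ is necessary. It also uses a score error comparable to the output error, so it does not determine the quantum complexity when the scores are far more accurate than the samples need to be.

\appendix

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

Let $\nu$ be the image under multiplication by $\sigma_T$ of
\[
\nu'=(1-\varepsilon^2)\,\pi_d+\varepsilon^2\sum_{j\ge1}2^{-j}\N(0,4^jI_d).
\]
Put $y=\sqrt{s_0}X_0$. By convexity, $\KL{q_T}{\nu}\le\E\,\KL{\N(y,I_d)}{\nu'}$. If $|y|\le1$, keeping only the first component of $\nu'$ bounds the divergence by $|y|^2/2+2\varepsilon^2$. If $|y|>1$, keeping only the component $j=\lceil\log_2|y|\rceil$ bounds it by
\[
\log(1/\varepsilon^2)+(d+1)j\log2+\tfrac12\lesssim\big(\log(1/\varepsilon)+d/\alpha\big)|y|^\alpha .
\]
Hence $\KL{q_T}{\nu}\lesssim\varepsilon^2+(\log(1/\varepsilon)+d/\alpha)Me^{-\alpha T}$. This is $O(\varepsilon^2)$ for $T=4\alpha^{-1}\log(dM/\alpha\varepsilon)$, and Theorem~\ref{thm:main} gives the corollary. \qed

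\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma \ref{lem:variation}]
We have $U(s)/s-X_0=W(s)/s$, and $U(s)/s-a(s)$ is its conditional expectation given $U(s)$. The first claim follows from Jensen's inequality and $\||W(s)|^2/s\|_p\le d+2p$.

For the second, group the indices $i$ by the value of $\lfloor\log(\tau_i/\tau_0)\rfloor$. Consider a group whose increments run from time $\tau$ to time $\tau'$. Its weights $\tau_i$ are at most $e\tau$. For a Hilbert space martingale $F$ started at zero and $q\ge2$, the square function has $L^q$ norm at most $(q-1)\|F_{\mathrm{end}}\|_q$ \citep{burkholder}. Taking $q=2p$, the contribution of the group has $L^p$ norm at most
\[
e\tau(2p)^2\big\||a(\tau')-a(\tau)|^2\big\|_p\le e\tau(2p)^2\big\||X_0-a(\tau)|^2\big\|_p\lesssim p^2(d+p).
\]
There are at most $1+\log(\tau_n/\tau_0)$ groups.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
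Condition on $U_k$, and write $h=h_k$ and $y=\sqrt h(X_0-\hat a_k)$. Unmarked integrals are with respect to $\pi_d$. Under $Q$, the variable $\xi$ is $y$ plus an independent standard Gaussian. Its density with respect to $\pi_d$ is $\rho(x)=\E e^{\langle y,x\rangle-|y|^2/2}$. The function $\varphi=\nabla\log\rho$ satisfies $\varphi(\xi)=\E[y\mid\xi]=\sqrt h(a_{k+1}-\hat a_k)$. Therefore
\begin{equation}\label{eq:phi}
\int|\varphi|^2\rho=h\,\E_Q[|a_{k+1}-\hat a_k|^2\mid U_k],\qquad\int|\hat\varphi-\varphi|^2\rho=h\,\E_Q[|e_{k+1}|^2\mid U_k].
\end{equation}

\emph{The size.} Since $p\le\frac32|D_1|$ and $1\le2\rho+2(\sqrt\rho-1)^2$,
\[
\chi\lesssim\int\min\{1,|\hat\varphi|^2\}\le2\int|\hat\varphi|^2\rho+2\int(\sqrt\rho-1)^2 .
\]
The last integral is at most $\int\rho\log\rho$. By the Gaussian log-Sobolev inequality, this is at most $\frac12\int|\varphi|^2\rho$. Now \eqref{eq:phi} gives the bound on $\chi$.

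\emph{Two tail terms.} Let $\psi(x)=x^2e^{-c/x^2}$ for a small universal $c>0$. For $G\sim\N(0,1)$ and all $x>0$,
\begin{equation}\label{eq:tails}
\E\big(\tfrac\pi2x|G|-\tfrac13\big)_+^2+\E\big(xG+\tfrac12x^2-\log\tfrac32\big)_+\lesssim\psi(x).
\end{equation}
Indeed, both terms are $O(x^2)$ for $x\ge1/2$, and Gaussian tail bounds apply for $x<1/2$. The function $\Phi(t)=t\log_+(2t/3)$ is convex, and $t\log(2t)\lesssim\Phi(t)$ for $t\ge2$. Applying Jensen's inequality to the mixture that defines $\rho$, and then \eqref{eq:tails}, gives
\begin{equation}\label{eq:big}
\int_{\{\rho\ge2\}}\rho\log(2\rho)\lesssim\int\Phi(\rho)\lesssim\E\psi(|y|).
\end{equation}
Now let $\xi\sim\pi_d$, as in the test, and put $D^*=\frac\pi2\langle\varphi(\xi_1),\eta_1\rangle$. Clipping is $1$-Lipschitz, so
\[
|D^*-D_1|\le\big(|D^*|-\tfrac13\big)_++\tfrac\pi2|\langle(\hat\varphi-\varphi)(\xi_1),\eta_1\rangle| .
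\]
Under the density $\rho$, the function $\varphi$ is a conditional expectation of $y$. Jensen's inequality and \eqref{eq:tails} thus give
\begin{equation}\label{eq:clip}
\E\big[\rho(\xi_1)|D^*-D_1|^2\big]\lesssim\E\psi(|y|)+\int|\hat\varphi-\varphi|^2\rho .
\end{equation}

\emph{The series.} Define $\mathcal Kf(\xi)=\E[D_1f(\xi_1)\mid\xi]$. This operator has norm at most $1/3$ on $L^2(\pi_d)$, and $\hat\rho=\sum_{i=0}^\ell\mathcal K^i1$. Hence $(I-\mathcal K)\hat\rho=1-\mathcal K^{\ell+1}1$. Let $\bar\rho=\min\{\rho,2\}$. Integrating the derivative of $\bar\rho$ along the arc from $\zeta_1$ to $\xi$ gives
\[
\bar\rho(\xi)-\int\bar\rho=\E\big[\rho(\xi_1)\ind\{\rho(\xi_1)<2\}D^*\,\big|\,\xi\big].
\]
It follows that
\begin{align*}
(I-\mathcal K)(\bar\rho-\hat\rho)={}&\mathcal K^{\ell+1}1-\int(\rho-2)_+\\
&+\E\big[\rho(\xi_1)\ind\{\rho(\xi_1)<2\}(D^*-D_1)-2\,\ind\{\rho(\xi_1)\ge2\}D_1\,\big|\,\xi\big].
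\end{align*}
We have $\|(I-\mathcal K)^{-1}\|\le3/2$ and $\rho^2\ind\{\rho<2\}\le2\rho$. So \eqref{eq:big} and \eqref{eq:clip} imply
\[
\int(\bar\rho-\hat\rho)^2\lesssim9^{-\ell}+\E\psi(|y|)+\int|\hat\varphi-\varphi|^2\rho .
\]
The KL divergence of the step is $\int(\rho\log(\rho/\hat\rho)-\rho+\hat\rho)$. Since $\hat\rho\in[1/2,3/2]$, the integrand is at most $2(\bar\rho-\hat\rho)^2$ where $\rho<2$, and at most $\rho\log(2\rho)$ elsewhere. The divergence therefore obeys the same bound.

\emph{Summing the steps.} Put $x=2\sqrt h\,|X_0-a_k|$. Since $\psi$ is increasing, $\psi(|y|)\le\psi(x)+4h|e_k|^2$. Also $\psi(x)\le x^2(\ell x^2/c)^\ell$, and $\|x^2\|_{\ell+1}\lesssim\kappa(d+\ell)$ by Lemma~\ref{lem:variation}. For large $C_0$, \eqref{eq:params} then gives $\E\psi(x)\le e^{-\ell}$ after averaging over $U_k$. By the chain rule and \eqref{eq:phi},
\[
\KL{Q}{P_\star}\lesssim Ne^{-\ell}+\sum_{k<N}h_k\,\E_Q\big[|e_k|^2+|e_{k+1}|^2\big]\lesssim\varepsilon^2+\es^2 .\qedhere
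\]
\end{proof}

\section{Square-Root Dependence on Data Dimension is Optimal}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Following \citet{wang} and \citet{settling}, we hide a small mass on random words whose weights cover many scales. We then apply the hybrid argument of \citet{bbbv}.

\paragraph{The instance.} Let $\beta=\E\,\mathrm{sign}(\sqrt{s_N}+G)>0$, where $G\sim\N(0,1)$. It depends only on $\delta$. Put
\[
J=\lceil e^{\beta^2d/16}\rceil,\qquad H=\sum_{i\le J}\frac1i\ge\frac{\beta^2d}{16},\qquad\lambda=25K\varepsilon^2\le\frac12 .
\]
Draw $x_1,\dots,x_J$ independently and uniformly from $\{\pm1\}^d$, and let
\[
\pd=(1-\lambda)\,\mathrm{Unif}\{\pm1\}^d+\lambda\sum_{i\le J}\frac{\delta_{x_i}}{iH} .
\]
Under the uniform prior, the posterior mean is $a^0(u)=\tanh u$, taken coordinatewise. The likelihood ratio of a word $x$ is $Z_x(u)=\prod_j(1+x_j\tanh u_j)$, which has mean one over uniform $x$. Let $w_i(u)=\lambda Z_{x_i}(u)/(iH)$. For every $s$, the law of $U(s)$ under $\pd$ has density $R=1-\lambda+\sum_iw_i\ge1/2$ relative to its law under the uniform prior, and
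\[
a=a^0+R^{-1}\sum_iw_i(x_i-a^0).
\]
For a small constant $\vartheta>0$, define $\hat a=a$ where $\max_iw_i>\vartheta$, and $\hat a=a^0$ elsewhere.

Fix $u$ and let $y(x)=\lambda Z_x(u)/H$, which has mean $\lambda/H$ over uniform $x$. Then
\begin{equation}\label{eq:hidden}
\Pr\big(\hat a(s,u)\ne a^0(u)\big)\le\E_x\,\#\{i:i<y(x)/\vartheta\}\le\frac{\lambda}{\vartheta H}.
\end{equation}

\paragraph{Accuracy.} Let $S=\sum_iw_i\ind\{w_i\le\vartheta\}(x_i-a^0)$, so that $R|a-\hat a|^2\le2|S|^2$. The summands are independent, and $\sum_{i\ge y/\vartheta}(y/i)^2\le2\vartheta y$. Hence $\E|S-\E S|^2\le8d\vartheta\lambda/H$. Also $\E S=\lambda\,\E[(x-a^0)F(x)]$, where $x$ follows the posterior of the uniform prior and
\[
F(x)=\sum_{i\le J}\frac{\ind\{y(x)\le i\vartheta\}}{iH}\in[0,1].
\]
That posterior has covariance at most $I_d$, so $|\E S|\le\lambda$. Since $\kappa\sum_ks_k\le2s_N$, the left side of Assumption~\ref{ass:score} has expectation at most $4s_N(128\vartheta\lambda/\beta^2+\lambda^2)$ over the words. This is at most $\varepsilon^2/2$ if $\vartheta$ and $c$ are small in terms of $\delta$ and $K$. So Assumption~\ref{ass:score} holds with probability at least $1/2$.

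\paragraph{What the sampler must find.} Let $B$ be the set of points $z$ such that $\langle\mathrm{sign}(z),x_i\rangle\ge\beta d/2$ for some $i$. For small enough $c$, Hoeffding's inequality shows that $q_\delta(B)\ge\lambda/2$. It also shows that any fixed point lies in $B$ with probability at most $Je^{-\beta^2d/8}\le\lambda/32$. When Assumption~\ref{ass:score} holds, the squared Hellinger distance between $q_\delta$ and $\hat q$ is at most $K\varepsilon^2=\lambda/25$. Then
\[
\sqrt{\hat q(B)}\ge\sqrt{\lambda/2}-\sqrt\lambda/5\ge\sqrt\lambda/2 .
\]
Consequently $\E\,\hat q(B)\ge\lambda/8$. On the other hand, the output law $\hat q^0$ obtained with the oracle $a^0$ does not depend on the words, so $\E\,\hat q^0(B)\le\lambda/32$.

\paragraph{The hybrid argument.} Fix the sampler's classical randomness and defer its measurements. Let $\phi_j$ be its state just before query $j$ when it runs with $a^0$. Let $\Pi$ project onto the queries at which $\hat a\ne a^0$. Replacing the oracle one query at a time shows that the two final states are at distance at most $2\sum_{j\le n}\|\Pi\phi_j\|$. The $\phi_j$ do not depend on the words. By \eqref{eq:hidden} and Cauchy--Schwarz, the expected squared distance is at most $4n^2\lambda/(\vartheta H)$. Therefore
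\[
\frac\lambda8\le\E\,\hat q(B)\le2\,\E\,\hat q^0(B)+\frac{8n^2\lambda}{\vartheta H}\le\frac\lambda{16}+\frac{8n^2\lambda}{\vartheta H},
\]
and $n^2\ge\vartheta H/128\ge\vartheta\beta^2d/2048$.

For classical queries, the two runs agree until the first differing reply. A union bound in \eqref{eq:hidden} gives $\lambda/8\le\lambda/32+n\lambda/(\vartheta H)$, so $n\ge\vartheta\beta^2d/256$. \qed

\end{document}
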